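# Pricing Multi-Interval Dispatch under Model Uncertainty: An Information Bound on Lost Opportunity Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform prices cannot in general remove the lost opportunity cost (LOC) of ramp-limited generators, but LOC credits a generator with hindsight. This paper bounds what a generator can gain without hindsight when the operator's forecast is wrong. The setting is a convex network market with finite imbalance penalties and risk-neutral price takers. Suppose that the operator runs multistage stochastic dispatch with locational marginal prices under a law $Q$, while the true law is $P$. Then no causal self-schedule gains more than $6L^2\tau D(P\|Q)/\sigma$ in expectation. Here $D$ is relative entropy, $\tau$ is the generator's ramp time, $L$ bounds the gap between price and marginal cost, and $\sigma>0$ is the strong convexity of its cost. The factor multiplying $D$ does not grow with the horizon $T$ or the size of the system. For general convex costs the gain is of order at most $\sqrt{\tau TD}$. Over a stated parameter range, no causal dispatch with uniform prices improves the worst case by more than an absolute constant. In contrast, there is a system in which rolling-window dispatch leaves gains linear in $T$ for every point forecast and every uniform price. Finally, a single-interval market with no probabilistic model achieves the same bounds on every demand path against any $K$ listed offer rules, with $\ln K$ in place of $D$.

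## I. Introduction

This paper asks how much a ramp-limited generator can gain by departing from the dispatch of a real-time market that pays uniform prices and relies on an inaccurate forecast. The answer determines how much discriminative payment is needed to make generators follow instructions.

Guo, Chen, and Tong [1] measure this gain by the lost opportunity cost (LOC), the extra profit of the best schedule for the realized prices. They show that, under conditions often met in their simulations, every uniform price for rolling-window dispatch leaves some generator with positive LOC. They conclude that discrimination cannot be avoided, and propose temporal locational marginal pricing (TLMP), which removes LOC by giving each generator its own price.

The schedule that earns LOC, however, is chosen after the future is known. A real generator must act causally. If the operator knows the law of demand and dispatches optimally for it, uniform marginal prices leave no expected gain to causal deviations [7], [8]. That fact does not answer the concern of [1], because the operator's model is never exact and a generator may have a better one. What is needed is a guarantee for a wrong forecast.

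We give such a guarantee. The expected gain from deviating is controlled by the generator's information advantage over the operator, measured by relative entropy. The known-law result and the LOC of [1] correspond to the two extreme cases, no advantage and perfect foresight.

### A. Related work

Uniform prices that reduce uplifts under rolling-window dispatch are developed in [2], [3]. Recent rules remove make-whole payments [4], [5], although not LOC. The authors of [4] note that their incentive results do not exclude gains for bidders who know the distribution of forecast errors. The effect of forecast errors on LOC is studied numerically in [6].

Equilibrium under a common probability model is treated in [7]–[9]. Cho and Papavasiliou [8] distinguish ex-ante from ex-post expected LOC. Our causal LOC is their ex-ante notion, evaluated under a law that may differ from the operator's. We know of no earlier bound on it in terms of relative entropy.

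The form of our bound comes from information theory. Barron and Cover [10] bound the value of side information to a log-optimal investor by mutual information. Merhav and Feder [11] survey relative-entropy bounds for decisions that are not coupled over time. For such decisions, inequality (5) below is the *central condition*, which is known to follow from exp-concavity [12]. The usual argument shifts weight freely between two strategies, and ramp limits forbid this. Our main technical step is to show that they cost a factor of order $\tau$ and no more. For robustness of general stochastic control to a wrong model, see [13].

Section V uses exponential weights [14]. Online learning with memory and with ramp limits is studied in [15] and [16], for a single decision maker.

### B. Summary of results, contexts, and limitations

There are four groups of results.

First, Theorem 1 extends the negative message of [1] to causal deviations. In a two-generator system with independent demands, no point forecast, window length or uniform price keeps the gains under rolling-window dispatch sublinear.

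Second, Theorem 2, the main result, bounds the gains under stochastic dispatch for every pair of forecast and true laws. Theorem 3 sharpens the bound for groups of proportionally identical units with dispersed linear offers. When the observations take finitely many values, a single forecast law gives sublinear gains for every stationary process. It gives logarithmic gains for every Markov chain if costs are strongly convex.

Third, Theorem 4 gives matching worst-case lower bounds for all causal dispatch policies and all uniform prices, over the parameter range stated there.

Fourth, Theorem 5 gives a single-interval market whose guarantee holds on every demand path, against a finite list of offer rules.

As in [1], generators are price takers with convex costs. We also assume risk neutrality and finite penalties for shortage and surplus. Storage and unit commitment are not covered. The stochastic dispatch of Section IV spans the whole horizon, and we make no claim that it can be computed efficiently. The constants depend on the price limits and may be loose for a single operating day.

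### C. Notations and nomenclature

Logarithms are natural. The relative entropy is $D(P\|Q)=E_P\ln(dP/dQ)$, and it is infinite unless $P\ll Q$. We write $\vee$ and $\wedge$ for the pointwise maximum and minimum, and $x^+=x\vee0$.

**Table I: Major symbols.**

| Symbol | Meaning |
|---|---|
| $f_{it}$, $\sigma_i$ | cost of generator $i$ and its strong convexity |
| $\mathbf g_i$, $\mathbf G$ | dispatch of generator $i$ and of all generators |
| $\bar g_i$, $\underline r_i$, $\bar r_i$, $\tau_i$ | capacity, ramp limits and ramp time |
| $L_i$ | bound on the gap between price and marginal cost |
| $P$, $Q$ | true law and forecast law |
| $\boldsymbol\pi_t$, $\mathbf z_t$, $\phi$ | nodal prices, residual demand and balancing cost |

## II. Dispatch and pricing models

### A. Information and generators

There are $T$ intervals, $M$ buses and $N$ ramp-limited generators. At the start of interval $t$, everyone observes $\omega_t$, an element of a standard Borel space. It contains the nodal demand $\mathbf d_t\in\mathbb R^M$ and any public signals. The *scenario* is $\omega=(\omega_1,\dots,\omega_T)$. A process is *causal* if its value at $t$ is a measurable function of $\omega_1,\dots,\omega_t$.

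Generator $i$ is at bus $m(i)$ and has initial output $g_{i0}\in[0,\bar g_i]$. Its feasible schedules form the set

$$\mathcal X_i=\{\mathbf p\in[0,\bar g_i]^T:\ -\underline r_i\le p_t-p_{t-1}\le\bar r_i\ \text{ for all }t\},\qquad p_0=g_{i0}.$$

The ramp limits are positive, and the *ramp time* is $\tau_i=\lceil\bar g_i/\min\{\underline r_i,\bar r_i\}\rceil$. A *causal schedule* is a causal process with values in $\mathcal X_i$. The cost $f_{it}$ is such that $f_{it}(x)-\sigma_ix^2/2$ is convex, where $\sigma_i\ge0$.

### B. Balancing and uniform prices

Let $\mathbf z_t=\mathbf d_t-\sum_ig_{it}\mathbf e_{m(i)}$, where $\mathbf e_m$ is the $m$th unit vector. This residual demand is served at cost $\phi(\mathbf z_t)$. The function $\phi:\mathbb R^M\to\mathbb R$ is convex, with all subgradients in $[\underline\pi,\bar\pi]^M$.

This model covers a DC network with fully flexible resources and finite nodal penalties for shortage and surplus. The single-bus model of [1], with a price floor and cap added, has $\phi(z)=\max\{\underline\pi z,\bar\pi z\}$. The system cost is

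$$F(\mathbf G)=\sum_t\Big(\sum_if_{it}(g_{it})+\phi(\mathbf z_t)\Big).$$

A *uniform price* is a bounded measurable sequence $\boldsymbol\pi_t(\omega)\in\mathbb R^M$, paid to everyone at each bus. It is *marginal* if $\boldsymbol\pi_t\in\partial\phi(\mathbf z_t)$ for all $t$. Our positive results use causal marginal prices. Our negative results allow every uniform price, including those set after the horizon ends.

The profit of generator $i$ from schedule $\mathbf p$ is

$$\Pi_i(\mathbf p)=\sum_t\big(\pi_{m(i)t}\,p_t-f_{it}(p_t)\big).$$

We assume that $x\mapsto\pi x-f_{it}(x)$ is $L_i$-Lipschitz on $[0,\bar g_i]$ for all $t$ and all $\pi\in[\underline\pi,\bar\pi]$, where $L_i>0$.

### C. Rolling-window and stochastic dispatch

*Rolling-window dispatch* minimizes, at each $t$, the system cost over a window starting at $t$. It uses the actual $\mathbf d_t$ and point forecasts of later demands, and implements only the first interval.

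*Stochastic dispatch* minimizes the expected system cost over causal dispatches under a law $Q$ on scenarios. A forecaster that issues a distribution for $\omega_t$ given the past defines such a law. Thus $Q$ may describe an operator who learns from data.

## III. Causal dispatch-following incentives and uplifts

### A. Causal lost opportunity cost

The LOC used in [1] is

$$\mathrm{LOC}_i(\omega)=\max_{\mathbf p\in\mathcal X_i}\Pi_i(\mathbf p)-\Pi_i(\mathbf g_i).$$

**Definition 1 (Causal LOC).** *The causal LOC of generator $i$ under the law $P$ is*

$$\mathrm{CLOC}_i(P)=\sup_{\mathbf p\text{ causal}}E_P\big[\Pi_i(\mathbf p)-\Pi_i(\mathbf g_i)\big].$$

The deviating generator may therefore know $P$, all offers and the operator's algorithm.

The balancing resources and the network have the opportunity cost

$$\mathrm{LOC}_0=\sum_t\big(\phi^*(\boldsymbol\pi_t)-\boldsymbol\pi_t^\top\mathbf z_t+\phi(\mathbf z_t)\big)\ge0,$$

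where $\phi^*$ is the convex conjugate. It vanishes exactly when the price is marginal. Define the total

$$\mathrm{CLOC}(P)=E_P\,\mathrm{LOC}_0+\sum_{i=1}^N\mathrm{CLOC}_i(P),$$

and the *excess cost* $\mathrm{EX}(P)=\sup E_P[F(\mathbf G)-F(\mathbf G')]$, where $\mathbf G'$ ranges over causal dispatches. The next statement is the familiar weak duality between uplift and efficiency [18].

**Proposition 1 (Uplift and efficiency).** *For all feasible $\mathbf G,\mathbf G'$ and every uniform price,*

$$F(\mathbf G)-F(\mathbf G')\le\mathrm{LOC}_0+\sum_i\big(\Pi_i(\mathbf g_i')-\Pi_i(\mathbf g_i)\big).\tag{1}$$

*Hence $\mathrm{EX}(P)\le\mathrm{CLOC}(P)$.*

### B. Point forecasts

Restricting deviations to be causal does not rescue rolling-window dispatch.

**Theorem 1 (Point forecasts and uniform prices).** *There is a single-bus market with two ramp-limited generators and an i.i.d. demand law $P$ with the following property. For every window length, every causal rule for choosing point forecasts, and every uniform price, rolling-window dispatch has*

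$$\mathrm{CLOC}(P)\ge T/18-7.\tag{2}$$

The forecasting rule may know $P$ and may bias its forecasts on purpose. Example I in Section VI explains the obstruction.

## IV. Stochastic locational marginal price

### A. The information bound

We begin with the known equilibrium property of stochastic dispatch [7], [8].

**Proposition 2 (Equilibrium under the forecast law).** *For every $Q$ there are a stochastic dispatch and a causal marginal price with $\mathrm{CLOC}_i(Q)=0$ for all $i$.*

We call any such pair an *S-LMP market for $Q$*. It pays no uplift. Define

$$B_i(D)=\min\Big\{\frac{6L_i^2\tau_i}{\sigma_i}D,\ \ 4L_i\bar g_i\sqrt{\tau_iTD}\Big\},\tag{3}$$

where the first entry is omitted when $\sigma_i=0$.

**Theorem 2 (Information bound on LOC).** *In an S-LMP market for $Q$, every generator $i$ and every law $P$ satisfy*

$$\mathrm{CLOC}_i(P)\le B_i\big(D(P\|Q)\big).\tag{4}$$

*If $\sigma_i>0$, every causal schedule $\mathbf p$ also satisfies*

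$$E_Q\exp\Big(\frac{\sigma_i}{6L_i^2\tau_i}\big(\Pi_i(\mathbf p)-\Pi_i(\mathbf g_i)\big)\Big)\le1.\tag{5}$$

Neither law needs to be stationary or Markov, and prices may be discontinuous in demand. In the first bound, the horizon and the size of the system enter only through $D$. By the chain rule, $D$ is the operator's expected cumulative excess logarithmic forecast loss, relative to a forecaster who knows $P$.

The idea of the proof is as follows. A generator could commit a small fraction of its capacity to $\mathbf p$ and increase that fraction whenever $\mathbf p$ outperforms the dispatch. Changing the fraction may conflict with the ramp limits. However, a generator cannot ramp at full speed in one direction for more than $\tau_i$ intervals, so each conflict is short. Optimality of the dispatch under $Q$ then limits how fast the fraction can grow, which gives (5).

### B. Linear offers

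For linear costs, only the square-root bound in (3) applies. Adding it over many units can overstate their total gain considerably.

**Theorem 3 (Dispersed linear offers).** *In an S-LMP market for $Q$, consider a group of generators at one bus with costs $f_{jt}(x)=c_jx$, where the $c_j$ are distinct. Suppose that*

1. *the ratios $\underline r_j/\bar g_j$, $\bar r_j/\bar g_j$ and $g_{j0}/\bar g_j$ do not depend on $j$, and*
2. *for some $\gamma,\rho>0$, the members with $c_j$ in any closed interval of length $s\ge0$ have total capacity at most $\gamma+\rho s$.*

*Let $\tau$ be the common ramp time and $L=\max_jL_j$. Then, for every $P$, with $D=D(P\|Q)$,*

$$\sum_j\mathrm{CLOC}_j(P)\le24\rho L^2\tau D+10L\gamma\sqrt{\tau TD}.$$

For units of size $\gamma$ whose costs are at least $\Delta$ apart, one can take $\rho=\gamma/\Delta$. Up to constants, the first term is the bound for one generator with $\sigma=1/\rho$. The second is the bound for a single unit, however many units the group contains.

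### C. Foresight, bidding, and unknown demand laws

**Corollary 1 (Consequences of the information bound).** *In an S-LMP market for $Q$, with $D=D(P\|Q)$:*

1. *The excess cost satisfies $\mathrm{EX}(P)\le\sum_iB_i(D)$.*
2. *If $f_{it}$ is the true cost of generator $i$ and its offer does not affect the price process, no misreport raises its expected profit by more than $B_i(D)$.*
3. *If generator $i$ also observes a private signal $U$ at the outset, its expected gain is at most $B_i(D+I(U;\omega))$, where $I$ is mutual information.*
4. *On every scenario with $Q(\{\omega\})>0$,*

$$\mathrm{LOC}_i(\omega)\le B_i\Big(\ln\frac1{Q(\{\omega\})}\Big).$$

Part 4 concerns the hindsight LOC of [1]. It bounds that uplift by the logarithmic loss of the operator's forecast on the path that actually occurred.

**Corollary 2 (One market for all stationary laws).** *Suppose that each $\omega_t$ lies in a fixed set of $J$ values. There is a forecast law $Q$, depending only on this set, whose S-LMP markets have the following properties. As $T\to\infty$ with $L_i,\tau_i,\bar g_i,\sigma_i$ fixed:*

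1. *For every stationary $P$, $\mathrm{CLOC}_i(P)=o(T)$ and $\mathrm{EX}(P)=o(T)$.*
2. *For every time-homogeneous Markov chain $P$ of any order $\nu$,*

$$\mathrm{CLOC}_i(P)\le B_i\big(J^\nu(J-1)\ln(T+1)+\nu\ln J+2\ln(\nu+2)\big).$$

*The last bound is $O(\ln T)$ when $\sigma_i>0$.*

The law $Q$ is a universal mixture of the kind introduced by Ryabko [17].

### D. Optimality among uniform-price markets

**Theorem 4 (Matching lower bound).** *Let $\tau$ be a positive multiple of $4$, let $L,\bar g>0$ and $0\le\sigma\bar g\le L/2$, and let $k$ be an integer with $1\le k\le T/\tau$. There is a single-bus market with one generator having these parameters, together with a law $Q$ and $2^k$ laws $P_s$ with $D(P_s\|Q)=k\ln2$, such that every causal dispatch and every uniform price satisfy*

$$\max_s\mathrm{CLOC}(P_s)\ge\frac1{384}\min\Big\{\frac{L^2\tau k}{\sigma},\ L\bar g\sqrt{\tau Tk}\Big\}.\tag{6}$$

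*The first entry is omitted when $\sigma=0$.*

In this range, (3) has the correct worst-case dependence on every parameter. No change of causal dispatch or uniform pricing rule improves it by more than an absolute constant.

## V. A uniform-price market without a probabilistic model

The guarantee of TLMP holds on every demand path. We now obtain a pathwise guarantee with uniform prices, against a list of alternatives.

An *offer rule* for generator $i$ specifies in each interval a continuous nondecreasing curve $p_t(\cdot)$ on $[\underline\pi,\bar\pi]$. The curve may depend on $\omega_1,\dots,\omega_t$ and on past prices and dispatch. Its values lie in $[0,\bar g_i]$, within the ramp limits of the rule's own previous output, starting from $g_{i0}$. The rule's output is $p_t=p_t(\pi_{m(i)t})$. Every causal schedule is an offer rule with constant curves.

Give each generator a list of $K\ge2$ rules and a parameter $\eta_i>0$. In interval $t$, the operator takes three steps.

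1. It gives rule $k$ of generator $i$ a probability $w_{it}^k$ proportional to $\exp(\eta_i\Pi^k_{i,t-1})$. Here $\Pi^k_{i,t-1}$ is the profit the rule would have earned so far at the realized prices.
2. It forms the supply curve $s_{it}(\pi)$, the point of $[g_{i,t-1}-\underline r_i,\ g_{i,t-1}+\bar r_i]$ nearest to $\sum_kw_{it}^kp_{it}^k(\pi)$.
3. It clears a single-interval market, so that

$$g_{it}=s_{it}(\pi_{m(i)t})\ \text{ for all }i,\qquad\boldsymbol\pi_t\in\partial\phi(\mathbf z_t).\tag{7}$$

**Theorem 5 (Incentives under arbitrary demand).** *A solution of (7) exists and is given by one convex program in $M$ variables. The $\eta_i$ can be fixed in advance so that, on every scenario and for every listed rule,*

$$\Pi_i(\mathbf p_i^k)-\Pi_i(\mathbf g_i)\le B_i(\ln K).\tag{8}$$

*If each generator's list contains its schedule under a causal reference dispatch $\mathbf G^{\rm ref}$, then on every scenario*

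$$F(\mathbf G)\le F(\mathbf G^{\rm ref})+\sum_iB_i(\ln K).$$

The reference may be a rolling-window dispatch simulated in parallel with arbitrary forecasts. With strongly convex costs, the market then costs at most a constant more than that dispatch, however long it runs.

If $g_{i0}=0$, $f_{it}(0)=0$, and the list contains the zero schedule, (8) also bounds the make-whole payment computed over the horizon. Appendix G shows that (8) is tight up to a constant for $K=2^k$ in the range of Theorem 4.

## VI. Illustrative examples

### A. Example I: hedging in two directions

Two generators have capacity $3$, ramp limits $2$, marginal costs $21$ and $19$, and initial outputs $1$ and $2$. The balancing cost has slopes $10$, $20$ and $30$ on $(-\infty,10]$, $[10,20]$ and $[20,\infty)$. Demand is i.i.d. and uniform on $\{8,18,28\}$. The marginal price is then $10$, $20$ or $30$, respectively, whatever the dispatch.

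Backward induction shows that, before the last interval, stochastic dispatch under the true law responds to demand $18$ with outputs $(1,2)$. The expensive unit runs at a loss to prepare for high demand. The cheap unit holds back to prepare for low demand. A point forecast can justify either precaution but not both, and this yields Theorem 1.

Under this stochastic dispatch, causal LOC is zero. Yet generator 1 regrets its output in the middle of any three consecutive intervals of demand $18$. Its expected hindsight LOC is therefore at least $(T-2)/27$.

### B. Example II: biased Gaussian forecasts

Let $\omega_t=d_t$ be scalar. Suppose that, given the past, it is Gaussian with variance $s^2>0$ under both laws, and that the conditional means differ by $b_t$. Then $D=E_P\sum_tb_t^2/(2s^2)$. For $\sigma_i>0$, Theorem 2 gives

$$\mathrm{CLOC}_i(P)\le\frac{3L_i^2\tau_i}{\sigma_is^2}\,E_P\sum_tb_t^2.$$

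The incentive to deviate is at most quadratic in the predictable part of the forecast error.

## VII. Discussions

The results do not contradict [1]. If the dispatch is fixed to be rolling-window dispatch, Theorem 1 strengthens the case made there for discriminative payments. If the dispatch may change and deviations are causal, the case becomes much weaker. In the setting of Corollary 2, the incentive per interval vanishes although the operator never knows the demand law.

The two positive results involve a tradeoff. Theorem 2 covers all causal deviations but requires a multistage stochastic program. Theorem 5 requires only single-interval clearing but covers only the listed rules. Neither addresses market power or cost recovery within each interval.

The proofs use the fact that a generator's state is its output, on which the cost has curvature. This is not true of storage, so the horizon-free bound should not be assumed to extend to it.

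## VIII. Conclusion

In a convex market with ramp limits and bounded prices, the incentive of a price taker to leave a stochastic dispatch is bounded by a function of the relative entropy between the true and forecast laws. The bound is linear for strongly convex costs and of square-root order in general. In the range of Theorem 4, no uniform-price market does better in the worst case, apart from a constant factor.

## Appendix

### A. Preliminaries and proofs of Propositions 1 and 2

When one generator is under discussion, we drop its index and write $u_t(x)=\pi_tx-f_t(x)$. For a schedule $\mathbf p$, put

$$\delta_t=p_t-g_t,\qquad Y_t=\lim_{\alpha\downarrow0}\frac{u_t(g_t+\alpha\delta_t)-u_t(g_t)}{\alpha}.$$

Under a marginal price, $u_t$ is $L$-Lipschitz and $\sigma$-strongly concave. Therefore

$$|Y_t|\le L|\delta_t|,\qquad u_t(p_t)-u_t(g_t)\le Y_t-\tfrac\sigma2\delta_t^2,\qquad\sigma\bar g\le2L.\tag{9}$$

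We use the Donsker–Varadhan inequality [20]: for bounded measurable $X$,

$$E_PX\le D(P\|Q)+\ln E_Qe^X.\tag{10}$$

*Proof of Proposition 1.* Substitute $\phi(\mathbf z_t')\ge\boldsymbol\pi_t^\top\mathbf z_t'-\phi^*(\boldsymbol\pi_t)$ and $\mathbf z_t'=\mathbf z_t-\sum_i(g_{it}'-g_{it})\mathbf e_{m(i)}$ into $F(\mathbf G)-F(\mathbf G')$. This gives (1). Take expectations and the supremum over causal $\mathbf G'$. ∎

*Proof of Proposition 2.* Subtract $\sum_t\phi(\mathbf d_t)$ from $F$, which makes it bounded and does not affect comparisons between dispatches. The feasible dispatches form a closed bounded convex subset of the Hilbert space of causal $L^2(Q)$ processes. The expected cost is convex and continuous on this set, so a minimizer $\mathbf G$ exists.

The expected balancing cost is finite and continuous on the whole space. The sum and chain rules for subdifferentials therefore apply. Moreover, the subgradients on $L^2$ of a finite integral functional with a convex, uniformly Lipschitz integrand are the measurable selections of its pointwise subgradients [19].

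Applying this at each $t$ gives a causal $\boldsymbol\pi_t\in\partial\phi(\mathbf z_t)$ for which $\mathbf G$ maximizes $\sum_iE_Q\Pi_i(\mathbf g_i)$. That problem separates over generators, so $\mathrm{CLOC}_i(Q)=0$. On $Q$-null histories, choose any measurable feasible continuation and marginal price. ∎

### B. Three lemmas

**Lemma 1 (Tracking).** *Let $y_0=g_0$ and $\varepsilon_0=0$. For $1\le t\le T$, suppose that $y_t\in[0,\bar g]$ and*

$$-\underline r\le y_t-y_{t-1}-\varepsilon_{t-1}\le\bar r.$$

*Let $h_0=g_0$, and let $h_t$ be the point of $[h_{t-1}-\underline r,\ h_{t-1}+\bar r]$ nearest to $y_t$. Then $\mathbf h\in\mathcal X$ and*

$$\sum_{t=1}^T|y_t-h_t|\le(\tau-1)\sum_{t=1}^{T-1}|\varepsilon_t|.$$

*Proof.* The point $h_t$ lies between $h_{t-1}$ and $y_t$, so $\mathbf h$ is feasible. Put $e_t=y_t-h_t$, and let $s,\dots,s+n-1$ be a maximal run of intervals with $e_t>0$.

Throughout the run, $h_t=h_{t-1}+\bar r$ and $h_t<\bar g$. Hence $n\bar r<\bar g$, so $n\le\tau-1$. Also $e_t\le e_{t-1}+\varepsilon_{t-1}$ in the run, and $e_{s-1}\le0$. The errors in the run therefore sum to at most $(\tau-1)\sum_{j=s-1}^{s+n-2}|\varepsilon_j|$.

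Runs with $e_t<0$ are symmetric. Distinct runs use disjoint sets of indices $j$. ∎

Call a pair of bounded causal processes $(Y_t,A_t)$ *admissible* for $(L,\tau)$ if $|Y_t|\le LA_t$ and

$$E_Q\sum_{t=1}^TZ_tY_t\le(\tau-1)L\,E_Q\sum_{t=1}^T|Z_{t+1}-Z_t|A_t\tag{11}$$

for all bounded nonnegative random variables $Z_1,\dots,Z_{T+1}$ such that $(Z_t)_{t\le T}$ is causal. Nonnegative linear combinations of admissible pairs are admissible.

**Lemma 2 (Weighted optimality).** *In an S-LMP market for $Q$, the pair $(Y_t,|\delta_t|)$ is admissible for every causal schedule $\mathbf p$.*

*Proof.* Take $\alpha>0$ small enough that $\alpha Z_t\le1$ for all $t$. Set

$$y_t=g_t+\alpha Z_t\delta_t,\qquad\varepsilon_t=\alpha(Z_{t+1}-Z_t)\delta_t.$$

Then $y_t\in[0,\bar g]$. Since $\delta_0=0$, for every $t\ge1$ we have

$$y_t-y_{t-1}-\varepsilon_{t-1}=(1-\alpha Z_t)(g_t-g_{t-1})+\alpha Z_t(p_t-p_{t-1})\in[-\underline r,\bar r].$$

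The schedule $\mathbf h$ of Lemma 1 is causal. Because $\mathrm{CLOC}_i(Q)=0$,

$$0\ge E_Q[\Pi(\mathbf h)-\Pi(\mathbf g)]\ge E_Q\sum_t\big(u_t(y_t)-u_t(g_t)\big)-(\tau-1)L\,E_Q\sum_t|\varepsilon_t|.$$

Divide by $\alpha$ and let $\alpha\downarrow0$. Bounded convergence gives (11). ∎

**Lemma 3 (Change of law).** *Let $(Y_t,A_t)$ be admissible. Let $\eta>0$ satisfy $\eta LA_t\le1/(2\tau)$ for all $t$, $Q$-almost surely. Then*

$$E_Q\exp\sum_t\big(\eta Y_t-3\tau\eta^2L^2A_t^2\big)\le1.\tag{12}$$

*Consequently, for every $P$,*

$$E_P\sum_tY_t\le\frac{D(P\|Q)}\eta+3\tau\eta L^2\,E_P\sum_tA_t^2.\tag{13}$$

*Proof.* Put $a_t=\eta LA_t$ and $\zeta_t=\eta Y_t-2(\tau-1)a_t^2$. Since $2(\tau-1)a_t\le1-1/\tau$,

$$|\zeta_t|\le(2-1/\tau)a_t\le\frac{2\tau-1}{2\tau^2}\le\frac12.$$

Let $Z_1=1$ and $Z_{t+1}=Z_t(1+\zeta_t)$. These variables are positive, bounded and causal. By (11),

$$E_QZ_{T+1}-1=E_Q\sum_tZ_t\zeta_t\le(\tau-1)E_Q\sum_tZ_ta_t\big(|\zeta_t|-2a_t\big)\le0.$$

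For $\zeta\ge-1/2$ we have $\ln(1+\zeta)\ge\zeta-\zeta^2$. Hence

$$\ln Z_{T+1}\ge\sum_t\Big(\eta Y_t-\big[2(\tau-1)+(2-1/\tau)^2\big]a_t^2\Big).$$

The bracket equals $1$ when $\tau=1$, and is at most $2\tau+2\le3\tau$ when $\tau\ge2$. This proves (12), and (10) then gives (13). ∎

### C. Proof of Theorem 1

Use the market of Example I with $\omega_t=d_t$, and let $\lambda_t\in\{10,20,30\}$ be the marginal price. Up to a term independent of the dispatch,

$$-F(\mathbf G)=\sum_t\big((\lambda_t-21)g_{1t}+(19-\lambda_t)(3-g_{2t})\big).$$

Each of the two coefficients is uniform on $\{9,-1,-11\}$ and equals $-1$ when $d_t=18$. Thus $g_{1t}$ and $3-g_{2t}$ face the same control problem.

*Step 1: the cost of a wrong position.* Let $v$ be piecewise linear with $v(0)=0$ and slopes $2,0,-3$ on $[0,1],[1,2],[2,3]$. Let $\Gamma_\mu(x)$ be the maximum of $\mu y+v(y)$ over $y\in[0,3]$ with $|y-x|\le2$. For $\mu=9,-1,-11$, the maximizers are $\min\{3,x+2\}$, $1$ and $(x-2)^+$. Substitution gives

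$$\tfrac13\big(\Gamma_9(x)+\Gamma_{-1}(x)+\Gamma_{-11}(x)\big)=7+v(x).$$

A causal schedule $\mathbf x$ facing coefficients $\mu_t$ therefore satisfies

$$E\sum_t\mu_tx_t=7T+v(x_0)-Ev(x_T)-E\sum_t\big[\Gamma_{\mu_t}(x_{t-1})-\mu_tx_t-v(x_t)\big].$$

Each bracket is nonnegative, and it is at least $|x_t-1|$ when $\mu_t=-1$. The causal schedule that always chooses the maximizer makes every bracket zero. The range of $v$ has length $3$. Adding over both generators gives

$$\mathrm{EX}(P)\ge E\sum_t\mathbf 1\{d_t=18\}\,\kappa_t-6,\qquad\kappa_t=|g_{1t}-1|+|g_{2t}-2|.\tag{14}$$

*Step 2: a window plan cannot hold both positions.* Suppose that $d_t=18$ and $\kappa_{t-1}<1$. Then generator 1 can reach $0$ and generator 2 can reach $3$ in interval $t$. We claim that every optimal window plan $\hat g$ has $\hat g_{1t}=0$ or $\hat g_{2t}=3$.

Assume otherwise. Slightly lowering $\hat g_{1t}$ would reduce cost, as would slightly raising $\hat g_{2t}$. Each move must be blocked by the next ramp constraint. So the window contains $t+1$, and

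$$\hat g_{1,t+1}=\hat g_{1t}+2>2,\qquad\hat g_{2,t+1}=\hat g_{2t}-2<1.$$

If the window contains $t+2$, the upward limit of generator 1 and the downward limit of generator 2 are then slack between $t+1$ and $t+2$. Move a small amount $\epsilon$ from generator 1 to generator 2 in both $t$ and $t+1$. This is feasible, leaves residual demands unchanged, and saves $4\epsilon$. The contradiction proves the claim, and so $\kappa_t\ge1$.

Thus $\kappa_{t-1}+\kappa_t\ge1$ whenever $d_{t-1}=d_t=18$, an event of probability $1/9$. Summing over disjoint pairs in (14) gives $\mathrm{EX}(P)\ge\lfloor T/2\rfloor/9-6\ge T/18-7$. Proposition 1 yields (2). ∎

### D. Proof of Theorem 2

Fix a causal schedule $\mathbf p$ and let $A_t=|\delta_t|\le\bar g$. By Lemma 2, $(Y_t,A_t)$ is admissible. Write $D=D(P\|Q)$.

If $\sigma>0$, take $\eta=\sigma/(6L^2\tau)$. By (9), $\eta L\bar g\le1/(3\tau)$, so Lemma 3 applies. Since $3\tau\eta L^2=\sigma/2$, (9) also shows that the exponent in (12) is at least $\eta(\Pi(\mathbf p)-\Pi(\mathbf g))$. This proves (5). By (10), the expected gain under $P$ is at most $6L^2\tau D/\sigma$.

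For the second bound, the case $D=0$ is Proposition 2. If $0<D\le3T/(4\tau)$, take

$$\eta=\frac1{L\bar g}\sqrt{\frac D{3\tau T}}\le\frac1{2\tau L\bar g}.$$

Then (9) and (13) bound the expected gain by $2\sqrt3\,L\bar g\sqrt{\tau TD}$. If $D>3T/(4\tau)$, the gain is at most $L\bar gT\le L\bar g\sqrt{4\tau TD/3}$. Both are at most $4L\bar g\sqrt{\tau TD}$. ∎

### E. Proof of Theorem 3

We may assume $0<D<\infty$, so that $Q$-almost sure statements also hold $P$-almost surely. Number the units so that $c_1<\dots<c_n$, and put $x^j=\mathbf g_j/\bar g_j$. These normalized schedules share one feasible set, which is closed under $\vee$ and $\wedge$.

*Step 1: the dispatch is ordered.* We use the standard lattice comparison [21]. For $j<l$, compare $x^j$ with $x^j\vee x^l$ at cost $c_j$, and $x^l$ with $x^j\wedge x^l$ at cost $c_l$. Adding the two optimality inequalities gives

$$(c_l-c_j)\,E_Q\sum_t(x_t^l-x_t^j)^+\le0.$$

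Thus $x^1\ge\dots\ge x^n$ almost surely. Set $x^0=1$ and $x^{n+1}=0$.

*Step 2: deviations are cut into layers.* Let $q^j$ be a normalized causal schedule for unit $j$. Define

$$\delta^{jl+}=\big((q^j\wedge x^{l-1})\vee x^l\big)-x^l\ge0\qquad(1\le l\le j),$$

$$\delta^{jl-}=\big((q^j\vee x^{l+1})\wedge x^l\big)-x^l\le0\qquad(j\le l\le n).$$

For fixed $j$, these layers sum to $q^j-x^j$, and their absolute values sum to $|q^j-x^j|$. Each layer is the difference between a normalized causal schedule and $x^l$. This includes the outermost layers, since $q^j\wedge1=q^j\vee0=q^j$.

With sums running over all layers, put

$$Y_t=\sum\bar g_j(\pi_t-c_l)\delta_t^{jl\pm},\qquad A_t=\sum\bar g_j|\delta_t^{jl\pm}|,\qquad R_t=\sum\bar g_j|c_j-c_l|\,|\delta_t^{jl\pm}|.$$

Apply Lemma 2 to unit $l$ for each layer, and add with weights $\bar g_j/\bar g_l$. This shows that $(Y_t,A_t)$ is admissible. The group's total gain in interval $t$ is exactly $Y_t-R_t$.

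*Step 3: dispersion supplies curvature.* Fix $s\ge0$. For each $l$, the upward layers with $c_j-c_l\le s$ contribute at most $(\gamma+\rho s)(x_t^{l-1}-x_t^l)$ to $A_t$. Summing over $l$ gives at most $\gamma+\rho s$. The same holds for downward layers. Therefore

$$R_t\ge\int_0^\infty(A_t-2\gamma-2\rho s)^+\,ds=\frac{((A_t-2\gamma)^+)^2}{4\rho},$$

and so $A_t^2\le8\gamma^2+8\rho R_t$.

*Step 4: choice of $\eta$.* Since $c_n-c_1\le2L$, the group's capacity, and hence $A_t$, is at most $\gamma+2\rho L$. If $\tau D>T$, the total gain is at most

$$LT(\gamma+2\rho L)\le L\gamma\sqrt{\tau TD}+2\rho L^2\tau D,$$

which suffices. Otherwise take

$$\eta=\min\Big\{\frac1{24\rho L^2\tau},\ \frac1{L\gamma}\sqrt{\frac D{24\tau T}}\Big\}.$$

Then $\eta LA_t\le(1/\sqrt{24}+1/12)/\tau<1/(2\tau)$. By (13) and Step 3,

$$E_P\sum_t(Y_t-R_t)\le\frac D\eta+24\tau\eta L^2\gamma^2T\le24\rho L^2\tau D+2\sqrt{24}\,L\gamma\sqrt{\tau TD}.$$

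The schedules $q^j$ were arbitrary, and $2\sqrt{24}<10$. ∎

### F. Proofs of Corollaries 1 and 2

*Corollary 1.* Part 1 combines Proposition 1 with (4). For part 2, whatever the generator offers, its delivered output is a causal schedule, so (4) applies.

For part 3, condition on $U=u$ and apply (4) to the conditional law $P_u$ of $\omega$. Then use concavity of $B_i$ and the identity $E\,D(P_U\|Q)=I(U;\omega)+D(P\|Q)$.

For part 4, take $P$ to be the point mass at $\omega$. The best schedule for that scenario is a fixed sequence, and is therefore causal. ∎

*Corollary 2.* Laplace's add-one rule assigns to a string of length $n$ with symbol counts $n_1,\dots,n_J$ the probability

$$\binom{n+J-1}{J-1}^{-1}\binom n{n_1,\dots,n_J}^{-1}\ge(n+1)^{-(J-1)}\prod_a\theta_a^{n_a}.$$

The inequality holds for every probability vector $\theta$.

Let $Q_\nu$ draw the first $\nu$ symbols uniformly, and then apply this rule separately after each of the $J^\nu$ contexts. Put $Q=\sum_{\nu\ge0}Q_\nu/((\nu+1)(\nu+2))$. For every transition kernel $\theta$ of order $\nu$,

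$$\ln\frac1{Q(\{\omega\})}\le\sum_{t>\nu}\ln\frac1{\theta(\omega_t\mid\omega_{t-\nu},\dots,\omega_{t-1})}+J^\nu(J-1)\ln(T+1)+\nu\ln J+2\ln(\nu+2).$$

For a Markov chain, take $\theta$ to be its kernel. The sum is then at most $\ln(1/P(\{\omega\}))$, and (4) gives part 2.

For stationary $P$, take $\theta$ to be its conditional law given $\nu$ preceding symbols, and let $H_\nu$ be the corresponding conditional entropy. The numbers $H_\nu$ decrease to the entropy rate $H$, and the entropy of $\omega$ is at least $TH$. Hence $\limsup_TD(P\|Q)/T\le H_\nu-H$ for every $\nu$, so $D(P\|Q)=o(T)$. The square-root bound in (4) and Proposition 1 give part 1. ∎

### G. Proof of Theorem 4

*The market.* Let $\ell=\tau/4$, $\underline r=\bar r=r=\bar g/\tau$, $g_0=\bar g/2$, and $f(x)=Lx+\frac\sigma2(x-\bar g/2)^2$. Let $n$ be the largest odd integer not exceeding $T/(\tau k)$, so that $n\ge T/(3\tau k)$. Divide the first $kn\tau$ intervals into $k$ groups of $n$ blocks. Each block has four quarters of length $\ell$.

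Under $Q$, each block has an independent fair sign $\xi$. Define a schedule $\mathbf x^*$ that equals $\bar g/2$ in the first and fourth quarters and after the last block. It moves by $\xi r$ per interval in the second quarter, and returns at the same speed in the third. Put

$$\lambda_t=f'(x_t^*)+\theta_t,$$

where $\theta_t=\xi L/2$ in second quarters and $\theta_t=0$ elsewhere.

List the finitely many possible values of $\lambda_t$ as $\lambda^{(1)}<\lambda^{(2)}<\cdots$. Let $\phi$ have slope $\lambda^{(j)}$ on $[2j\bar g,2(j+1)\bar g]$, extended by its extreme slopes. Set $\omega_t=d_t=(2j+\frac32)\bar g$ when $\lambda_t=\lambda^{(j)}$.

The marginal price is then $\lambda_t$ for every dispatch, and $|\lambda_t-f'(x)|\le L/2+\sigma\bar g\le L$. Each sign is first revealed at the start of its block's second quarter, so $\mathbf x^*$ is causal.

Let $\Pi$ denote profit at the prices $\lambda_t$. For feasible $\mathbf g$ and $\mathbf p$, we have $F(\mathbf g)-F(\mathbf p)=\Pi(\mathbf p)-\Pi(\mathbf g)$ and

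$$\Pi(\mathbf p)-\Pi(\mathbf x^*)=\sum_t\theta_t(p_t-x_t^*)-\frac\sigma2\sum_t(p_t-x_t^*)^2.\tag{15}$$

*No causal dispatch beats $\mathbf x^*$ under $Q$.* Let $t_0$ be the last interval of a block's first quarter. During the second quarter, $\mathbf x^*$ moves at full speed, so $\xi(g_t-x_t^*)\le\xi(g_{t_0}-\bar g/2)$. The right side has mean zero, because $\xi$ is independent of $g_{t_0}$. By (15), $E_Q\Pi(\mathbf g)\le E_Q\Pi(\mathbf x^*)$.

*An informed generator does.* For $s\in\{\pm1\}^k$, let $P_s$ be $Q$ conditioned on the majority sign of group $j$ being $s_j$ for every $j$. Each such event has probability $2^{-k}$. Thus $D(P_s\|Q)=k\ln2$, and $Q$ is the average of the $P_s$.

In each block, let $\chi_t$ rise linearly from $0$ to $1$ over the first quarter, equal $1$ in the next two, and fall linearly to $0$ over the fourth. For $0<\beta\le\bar g/4$, define $p_t^s=x_t^*+\beta s_j\chi_t$ in group $j$, and $p_t^s=x_t^*$ after the last block. This is a causal schedule, since $\beta/\ell\le r$ and $\chi_t$ changes only while $x_t^*$ is constant.

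A sum $S$ of $n$ fair signs has $ES^2=n$ and $ES^4\le3n^2$. Hölder's inequality gives $E|S|\ge\sqrt{n/3}$. Hence, for every causal $\mathbf g$,

$$2^{-k}\sum_sE_{P_s}\big[\Pi(\mathbf p^s)-\Pi(\mathbf g)\big]\ge k(a\beta-b\beta^2),\tag{16}$$

where $a=\frac{L\ell}2\sqrt{n/3}$ and $b=2\sigma\ell n$.

Take $\beta=\min\{\bar g/4,\ a/(2b)\}$, with $\beta=\bar g/4$ if $b=0$. The right side of (16) is at least

$$k\min\Big\{\frac{a\bar g}8,\ \frac{a^2}{4b}\Big\}\ge\min\Big\{\frac{L\bar g\sqrt{\tau Tk}}{192},\ \frac{L^2\tau k}{384\sigma}\Big\}.$$

Some $P_s$ therefore has at least this excess cost. Proposition 1 gives (6) for every uniform price.

Inequality (16) also shows that, under marginal prices, one of the $2^k$ rules $\mathbf p^s$ gains this amount on some scenario. This is the tightness claimed after Theorem 5. ∎

### H. Proof of Theorem 5

*Clearing.* Each $s_{it}$ is continuous and nondecreasing. Extend it by constants to $\mathbb R$. The function

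$$\boldsymbol\pi\mapsto\phi^*(\boldsymbol\pi)-\boldsymbol\pi^\top\mathbf d_t+\sum_i\int_{\underline\pi}^{\pi_{m(i)}}s_{it}(x)\,dx$$

is proper, convex and lower semicontinuous, with domain in $[\underline\pi,\bar\pi]^M$. It therefore has a minimizer. With $g_{it}=s_{it}(\pi_{m(i)t})$, the optimality condition is $\mathbf z_t\in\partial\phi^*(\boldsymbol\pi_t)$, which is equivalent to (7).

*The averaged schedule.* Fix a scenario and a generator, and suppose that $\eta L\bar g\le1/(2\tau)$. At the realized prices, define

$$y_t=\sum_kw_t^kp_t^k,\qquad V_t=\sum_kw_t^k(p_t^k-y_t)^2,$$

$$x_t^k=\eta\big(u_t(p_t^k)-u_t(y_t)\big),\qquad C_t=\sum_kw_t^ke^{x_t^k}.$$

Then $|x_t^k|\le\eta L|p_t^k-y_t|\le1/(2\tau)$. Strong concavity and the inequality $e^x\le1+x+x^2$ for $|x|\le1$ give

$$\ln C_t\le(\eta^2L^2-\eta\sigma/2)V_t.$$

The product $\prod_tC_te^{\eta u_t(y_t)}$ telescopes to $K^{-1}\sum_ke^{\eta\Pi(\mathbf p^k)}$. Hence every rule satisfies

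$$\Pi(\mathbf p^k)-\sum_tu_t(y_t)\le\frac{\ln K}\eta+\Big(\eta L^2-\frac\sigma2\Big)\sum_tV_t.\tag{17}$$

*The cost of tracking it.* Put

$$\varepsilon_t=\sum_k(w_{t+1}^k-w_t^k)p_t^k=\frac1{C_t}\sum_kw_t^k(p_t^k-y_t)\big(e^{x_t^k}-1\big).$$

Since $|e^x-1|\le|x|e^{|x|}$ and $C_t\ge e^{-1/(2\tau)}$, we have $|\varepsilon_t|\le e^{1/\tau}\eta LV_t$. Moreover,

$$y_t-y_{t-1}-\varepsilon_{t-1}=\sum_kw_t^k(p_t^k-p_{t-1}^k)\in[-\underline r,\bar r].$$

The dispatch is exactly the schedule $\mathbf h$ of Lemma 1. Using $(\tau-1)e^{1/\tau}\le\tau$, we obtain

$$\sum_tu_t(y_t)-\Pi(\mathbf g)\le\tau\eta L^2\sum_tV_t.$$

Adding (17) and using $\tau+1\le3\tau$ gives

$$\Pi(\mathbf p^k)-\Pi(\mathbf g)\le\frac{\ln K}\eta+\Big(3\tau\eta L^2-\frac\sigma2\Big)\sum_tV_t.$$

Since $V_t\le\bar g^2$, the two choices of $\eta$ in Appendix D, with $D=\ln K$, give the two entries of (3). When $\ln K>3T/(4\tau)$, the second entry holds for every $\eta$, because the gain is at most $L\bar gT$. Choosing the $\eta$ that corresponds to the smaller entry proves (8).

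Finally, the price in (7) is marginal. The cost bound follows from (1) with $\mathbf G'=\mathbf G^{\rm ref}$. ∎
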